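# Sharp limits for imaging in a fixed pixel basis through scattering media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrnes and Foreman showed that a medium with $N$ modes and mean transmittance $\bar\tau$ carries at least $\bar\tau\log N$ nats per photon when images are encoded in its singular basis. We determine how much of this bound survives when images are encoded in fixed pixels, and photons are detected one at a time by the best receiver for the known medium. For fixed $0<\bar\tau<1$, the worst-case mutual information of a uniform image is $\bar\tau^2\log N+O(1)$, and the worst-case capacity is $\bar\tau(\log N-\log\log N)+O(1)$. Both are attained by isotropic bimodal media, which are the best media in the singular basis. For isotropic media satisfying explicit conditions on the transmission spectrum, we find both quantities with an error that vanishes per transmitted photon. The capacity formula requires a spectral variance comparable to $\bar\tau$, with $\bar\tau$ at least an inverse power of $\log N$. We also find the leading-order permitted region of the transmission-reflection plane for a uniform image.

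## I. Introduction

An object hidden behind a scattering layer can be reconstructed from the emerging speckle once the transmission matrix of the layer is known [1]. When light is scarce, the quality of the reconstruction is limited by the information each photon delivers. It is therefore useful to have limits on this information that hold for every choice of detection optics and algorithm.

Information transfer through disorder has been studied for antenna arrays [2], and recently for incoherent optical sources [3]. Byrnes and Foreman [4] obtained bounds per photon that involve only $N$ and $\bar\tau$. They showed that the capacity is at least $\bar\tau\log N$, that a uniform image already conveys this much, and that bimodal media maximise the capacity. In their model, measuring both the transmitted and the reflected light recovers all of the information.

The symbols of Ref. [4] are the singular modes of the medium. An object emits from its own pixels, however, and each pixel excites a superposition of singular modes. Unequal attenuation of these modes makes the fields from different pixels non-orthogonal. We ask how far the bounds of Ref. [4] extend to this situation. We find that the lower bound on mutual information loses a factor $\bar\tau$, that the lower bound on capacity loses a term $\bar\tau\log\log N$, and that both losses are exact.

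The problem is one of accessible information, for which Jozsa, Robb and Wootters [5] gave a general lower bound. Its suppression for random states is known as locking [6]. For unions of random orthonormal bases, Adamczak et al. [7] proved the underlying entropy inequality up to an additive constant, and a recent preprint addresses its sharp form [8]. Our bimodal uniform-image result is the analogue for a random subspace. Here we must also treat arbitrary spectra, for which the problem no longer reduces to minimising an entropy, and optimise over the source. We use Montanaro's estimates [9] for the square-root measurement [10]. Our capacity-achieving receiver follows Holevo's measurement for a fixed number of nearly orthogonal states [11]. The main new tools are an entropy inequality that is uniform over spectra and a dimension-free bound on the errors of list detection.

Section II defines the channel. Section III gives the results for isotropic media, and Section IV derives bounds for all media and shows that they are sharp. Section V concludes. The longer proofs are in the appendices.

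## II. Information in pixel-encoded images

Let $t$ be the $N\times N$ transmission matrix in the pixel basis $\mathbf e_1,\dots,\mathbf e_N$. The matrix $T=t^\dagger t\ne0$ has eigenvalues $\tau_k\in[0,1]$. We write

$$
\bar\tau=\frac1N\sum_k\tau_k,\qquad g=N\bar\tau,\qquad m=\frac1N\sum_k\sqrt{\tau_k},\qquad v=\frac1N\sum_k(\tau_k-\bar\tau)^2 .
$$

Logarithms are natural and $h$ is the binary entropy. We put $\alpha=1-\gamma\approx0.42$, where $\gamma$ is Euler's constant. For a matrix $B$, $B_{EF}$ is the submatrix with rows in $E$ and columns in $F$. The operator and Frobenius norms are $\|B\|$ and $\|B\|_2$.

An image is a distribution $(p_j)$ for the pixel $\mathcal S$ from which a photon is emitted. The receiver makes an arbitrary measurement on the transmitted light, with outcome $\mathcal Y$. Refining a measurement cannot reduce the information. We may therefore assume that it has one outcome $\emptyset$ for a missing photon, together with rank-one outcomes $f_yf_y^\dagger$ that sum to the identity. With $u_y=t^\dagger f_y$,

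$$
T=\sum_yu_yu_y^\dagger,\qquad p(y|j)=|u_y(j)|^2,\qquad p(\emptyset|j)=1-T_{jj}.\tag{1}
$$

Conversely, every such decomposition of $T$ defines a receiver: take $f_y=(t^\dagger)^+u_y$, where $+$ denotes the pseudoinverse, and complete the measurement arbitrarily. If the image is supported on a set $\Omega$, the same holds for decompositions of $T_{\Omega\Omega}$.

A bare camera has $u_y=t^\dagger\mathbf e_y$, and the square-root receiver has $u_y=\sqrt T\,\mathbf e_y$. For diagonal $T$ the latter gives the channel of Ref. [4].

Let $I_{\mathcal T}$ be the supremum of $I(\mathcal S;\mathcal Y)$ over receivers for the uniform image $p_j=1/N$. Let $C_{\mathcal T}$ be the supremum over both receivers and images. Both optimisations may use full knowledge of $t$. For a lossless medium, $I_{\mathcal R}$ is defined by replacing $T$ with $1-T$.

For the uniform image, Eq. (1) gives

$$
I(\mathcal S;\mathcal Y)=\frac1N\sum_y\mathcal E(u_y)+I_0,\qquad 
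\mathcal E(u)=\sum_j|u(j)|^2\log\frac{N|u(j)|^2}{\|u\|^2},\tag{2}
$$

where $I_0=N^{-1}\sum_j(1-T_{jj})\log[(1-T_{jj})/(1-\bar\tau)]$. Note that $0\le I_0\le1$ and $0\le\mathcal E(u)\le\|u\|^2\log N$.

## III. Information transmitted by isotropic media

We call a medium isotropic if $t=t_0U^\dagger$, with $t_0$ fixed and $U$ Haar distributed on the unitary group. The circular unitary and orthogonal ensembles and the corresponding DMPK ensembles are mixtures of such media [12]. The symbol $\mathbb E$ denotes the average over $U$.

**Theorem 1.** *Let $\kappa=m^2/\bar\tau$. As $N\to\infty$, uniformly over all nonzero spectra, an isotropic medium satisfies*

$$
-h(\kappa)-o(1)\ \le\ \frac{\mathbb E I_{\mathcal T}}{\bar\tau}-\kappa\log N-(1-\kappa)\alpha\ \le\ o(1).\tag{3}
$$

*If in addition $m\sqrt{\tau_{\max}}/\bar\tau=o(\log N)$, then*

$$
\frac{\mathbb E I_{\mathcal T}}{\bar\tau}=\kappa\log N+(1-\kappa)\alpha-h(\kappa)+o(1),\tag{4}
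$$

*and the square-root receiver attains this value.*

The proof is in Appendices B and C. Equation (4) describes a receiver that returns a fraction $\kappa$ of the transmitted light to the correct pixel and leaves the rest as speckle.

A bare camera obtains $\alpha+o(1)$ nats per transmitted photon (Appendix C), the constant familiar from Ref. [5]. By Eq. (3), it is optimal to within $o(1)$ per transmitted photon if and only if $\kappa\log N\to0$.

The capacity depends on a different spectral parameter. Its formula also contains the constant

$$
\omega=\inf_\xi\ e^{\langle\log\xi\rangle}\Big\langle\frac{2}{\xi+\xi'}\Big\rangle .\tag{5}
$$

Here $\xi$ ranges over positive random variables with finitely many values, $\xi'$ is an independent copy, and angle brackets denote their average. Appendix E shows that $2/e\le\omega<0.98$.

**Theorem 2.** *Fix $b\ge1$ and let $G=N\bar\tau^2/v$. Uniformly over spectra with $\bar\tau\ge(\log N)^{-b}$ and $v\ge\bar\tau/b$, an isotropic medium satisfies*

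$$
\frac{C_{\mathcal T}}{\bar\tau}=\log\frac{4G}{e\,\omega\log N}+o(1)\tag{6}
$$

*with probability $1-O(1/N)$, and also in the mean.*

The proof is in Appendices D and E. To see where the formula comes from, light $n\ll G$ pixels equally. A transmitted photon is then misidentified with probability about $n/4G$, and each error costs about $\log N$. Maximising $\log n-n\log N/4G$ gives $n=4G/\log N$, and Eq. (6) with $\omega$ replaced by $1$. Unequal grey levels, described by $\xi$, provide the remaining gain.

The parameters are easily evaluated for the standard limiting spectra [12].

| Spectrum | $\kappa$ | $G$ |
|---|---|---|
| Bimodal, $\tau_k\in\{0,1\}$ | $\bar\tau$ | $g/(1-\bar\tau)$ |
| Arcsine law (chaotic cavity) | $8/\pi^2$ | $2N$ |
| $\tau=\cosh^{-2}x$ with $x$ uniform, $\bar\tau\to0$ (diffusive slab) | $\sim\pi^2\bar\tau/4$ | $\sim3g/2$ |

In each case $m/\bar\tau$ is bounded, so Eq. (4) applies. For a diffusive slab, $1/\bar\tau$ is roughly the thickness in mean free paths. Once this greatly exceeds $\log N$, no receiver improves appreciably on a bare camera for the uniform image.

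Since $m\ge\bar\tau$ and $v\le\bar\tau(1-\bar\tau)$, the bimodal spectrum minimises both $\kappa$ and $G$ at given $\bar\tau$. In the singular basis, the same spectrum attains the upper bound on capacity of Ref. [4].

## IV. Universal bounds for pixel-encoded images

We now drop the assumption of isotropy.

**Theorem 3.** *Every medium satisfies*

$$
I_{\mathcal T}\ge\bar\tau^2\log N-\bar\tau h(\bar\tau),\tag{7}
$$

*and, if $g\ge e$,*

$$
C_{\mathcal T}\ge\bar\tau(\log g-\log\log g-2).\tag{8}
$$

*For fixed $0<\bar\tau<1$, the infima over media with mean transmittance $\bar\tau$ are*

$$
\inf I_{\mathcal T}=\bar\tau^2\log N+O(1),\qquad \inf C_{\mathcal T}=\bar\tau(\log N-\log\log N)+O(1).\tag{9}
$$

*Proof.* Light a set $\Omega$ of $n$ pixels uniformly, and use the square-root receiver for $T_{\Omega\Omega}$. Let $\sigma$ and $\nu$ be the averages over $j\in\Omega$ of $\sigma_j=[(\sqrt{T_{\Omega\Omega}})_{jj}]^2$ and of $T_{jj}$. The photon is detected with probability $\nu$, and is detected and correctly identified with probability $\sigma$. The log-sum inequality, applied separately to the correct, incorrect and missing outcomes, gives

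$$
I(\mathcal S;\mathcal Y)\ge\sigma\log n-\nu h(\sigma/\nu).\tag{10}
$$

For $n=N$ we have $\nu=\bar\tau$ and, by the Cauchy–Schwarz inequality, $\sigma\ge m^2\ge\bar\tau^2$. The function $x\log N-h(x)$ is convex and vanishes at zero, so it is increasing wherever it is positive. Together with $I_{\mathcal T}\ge0$, this proves Eq. (7). We also obtain

$$
I_{\mathcal T}\ge m^2\log N-\log2.\tag{11}
$$

For Eq. (8), choose $\Omega$ uniformly at random with $n=\lceil g/\log g\rceil$. Hölder's inequality for the spectral measure of $T_{\Omega\Omega}$ at $\mathbf e_j$ gives the estimate of Ref. [9],

$$
\sigma_j\ge\frac{T_{jj}^3}{\sum_{i\in\Omega}|T_{ij}|^2}\ge T_{jj}-\sum_{i\in\Omega\setminus\{j\}}\frac{|T_{ij}|^2}{T_{jj}} .
$$

A zero row contributes zero. Since $T^2\le T$, we have $\sum_{i\ne j}|T_{ij}|^2\le T_{jj}(1-T_{jj})$. The average of $\sigma$ over $\Omega$ is therefore at least

$$
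\bar\tau-\frac{n-1}{N-1}(1-\bar\tau)\ge\bar\tau\Big(1-\frac1{\log g}\Big).
$$

The average of $\nu$ is $\bar\tau$. Averaging Eq. (10) and using $h\le\log2$ proves Eq. (8).

Finally, take an isotropic medium with all eigenvalues but at most one equal to $0$ or $1$. It has $m=\bar\tau+O(1/N)$ and $v=\bar\tau(1-\bar\tau)+O(1/N)$. Theorems 1 and 2 give the matching upper bounds in Eq. (9). ∎

These results also determine the transmission-reflection plane. For lossless media, the limit points of $(I_{\mathcal T},I_{\mathcal R})/\log N$ as $N\to\infty$ are exactly the pairs $x,y\ge0$ with

$$
\sqrt x+\sqrt y\ge1,\qquad x+y\le1.\tag{12}
$$

The first inequality follows from Eq. (7). The second follows from $I_{\mathcal T}\le\bar\tau\log N+1$ and its counterpart in reflection.

For the converse, fix a spectrum and let $m'=N^{-1}\sum_k\sqrt{1-\tau_k}$. By Eq. (3), some realisation has $I_{\mathcal T}+I_{\mathcal R}\le(m^2+m'^2)\log N+O(1)$. By Eq. (11), it then has $I_{\mathcal T}=m^2\log N+O(1)$ and $I_{\mathcal R}=m'^2\log N+O(1)$. The pair $(m,m')$ is an average of $N$ arbitrary points of the unit quarter circle. It can therefore approach any point of the convex hull of that arc, which gives Eq. (12).

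In the singular basis one has $x+y\ge1$ [4], so the two regions meet only on the line $x+y=1$. As in Eq. (2), separate receivers on the two sides together obtain at best $I_{\mathcal T}+I_{\mathcal R}+O(1)$. To leading order, they recover a fraction $8/\pi^2$ of the source entropy for an isotropic medium with the arcsine spectrum, and one half in the worst case.

## V. Conclusions

The lower bounds of Ref. [4] depend on encoding in the singular basis. For fixed pixels they are replaced by Eqs. (7) and (8), which at fixed transmittance can be improved only by additive constants. For isotropic media, Theorems 1 and 2 also give the constant terms under the stated spectral conditions.

The results concern photon-by-photon detection with a fixed receiver. They do not limit codes that are decoded by joint quantum measurements on many photons. Our error estimates decay slowly, so we make no claim about the accuracy of Eqs. (4) and (6) at moderate $N$. We have not found a closed form for $\omega$, nor the capacity when $\bar\tau$ is smaller than every inverse power of $\log N$.

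## Appendix A: Submatrices of isotropic matrices

Throughout the appendices, $L=\log N$ and $N$ is large. We use two concentration inequalities.

- If a subset of the unit sphere of $\mathbb C^n$ has measure at least $1/2$, its $s$-neighbourhood has measure at least $1-2e^{-cns^2}$, for an absolute constant $c>0$ [13].
- If $f(U)$ is $\Lambda$-Lipschitz in the Frobenius norm, then [14]

$$
\mathbb P(|f-\mathbb Ef|\ge s)\le2e^{-Ns^2/12\Lambda^2}.\tag{A1}
$$

For $f\ge0$, Eq. (A1) implies $\mathbb Ef=(\mathbb Ef^2)^{1/2}+O(\Lambda/\sqrt N)$.

Call $B=UB_0U^\dagger$ isotropic when $B_0$ is fixed and Hermitian. If its eigenvalues have mean $\bar B$ and variance $v_B$, the standard Haar moments are

$$
\mathbb EB_{jj}=\bar B,\qquad \operatorname{Var}B_{jj}=\frac{v_B}{N+1},\qquad \mathbb E|B_{ij}|^2=\frac{Nv_B}{N^2-1}\quad(i\ne j).\tag{A2}
$$

The next estimate is a standard net argument of the kind used in Ref. [7].

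**Lemma 1.** *Let $B\ge0$ be isotropic. With probability $1-O(1/N)$, every nonempty set $S$ satisfies*

$$
\|B_{SS}-\bar B\|=O\big(r\sqrt{\bar B}+r^2\big),\qquad r^2=\|B\|\frac{|S|}{N}\log\frac{eN}{|S|},
$$

*with absolute implied constants.*

*Proof.* For a unit vector $x$, the function $f=\|\sqrt{B_0}\,U^\dagger x\|$ is $\|B\|^{1/2}$-Lipschitz, and $\mathbb Ef^2=\bar B$. There are at most $(eN/n)^n$ sets of size $n$, and the unit sphere supported on each has a $1/4$-net of size at most $81^n$.

Apply Eq. (A1) with $s$ a large multiple of $r$. Then $f=\sqrt{\bar B}+O(r)$ on all these nets, except with probability $O((eN/n)^{-2n})=O(N^{-2})$. The norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on a $1/4$-net. Summing the failure probabilities over $n$ completes the proof. ∎

## Appendix B: Entropy of an isotropically filtered field

In Appendices B and C, let $k=\lceil N/L^{10}\rceil$. For $0\le\sigma\le\nu$ define the convex, homogeneous function

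$$
\Phi(\sigma,\nu)=\sigma L+(\nu-\sigma)\alpha-\nu h(\sigma/\nu).
$$

**Lemma 2.** *Let $B\ge0$ be isotropic, with $\bar B\le1$ and $\|B\|\le L^2$. With probability $1-O(1/N)$ the following holds for every $x\in\mathbb C^N$. Put $u=Bx$, $\nu=\|u\|^2$ and $Q=(1+L^{-2})\,x^\dagger Bx$. Let $\sigma$ be the sum of the $k$ largest $|u(j)|^2$. Then $\Delta=Q-\sigma\ge0$ and*

$$
\mathcal E(u)\le\Phi(\sigma,\nu)+\tfrac12L\Delta+O(L^{-1/8}\log L)\,\nu .\tag{B1}
$$

*Proof.* We show that, outside its $k$ largest entries, $u$ is close to typical speckle unless $\Delta$ is large.

*Step 1: the good event.* By Lemma 1 we may assume that $\|B_{SS}\|\le1+L^{-2}$ whenever $|S|=k$.

For $z\in\mathbb C^{N-k}$ put $\Psi(z)=\sum_j|z(j)|^2\log(N|z(j)|^2)$. Let $\Gamma$ be the set of unit vectors $\zeta$ with

$$
\Psi(\zeta)\le\alpha+1/L,\qquad \max_jN|\zeta(j)|^2\le L^{10}.
$$

The squared moduli of a uniform unit vector are normalised independent exponential variables, and $\int_0^\infty a\log a\,e^{-a}da=\alpha$. Chebyshev's inequality and a union bound show that the measure of $\Gamma$ tends to one.

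Let $\mathcal H$ be the span of the eigenvectors of $B$ with eigenvalue above $\sqrt L$, so that $\dim\mathcal H\le N/\sqrt L$. For $|S|=k$, let $\mathcal W_S$ be the projection of $B(\mathbb C^S+\mathcal H)$ onto the coordinates outside $S$. Its dimension is at most $d=2N/\sqrt L$. Conjugating $B$ by a unitary that acts only on those coordinates rotates $\mathcal W_S$ by the same unitary. Hence the law of $\mathcal W_S$ is rotation invariant.

Put $\eta=L^{-1/8}$. As in Milman's proof of Dvoretzky's theorem [13], take an $\eta/2$-net of the unit sphere of $\mathcal W_S$ and apply an independent Haar rotation. The probability that some unit vector of some $\mathcal W_S$ is farther than $\eta$ from $\Gamma$ is at most

$$
\binom Nk(5/\eta)^{2d}\cdot2e^{-c(N-k)\eta^2/4}.
$$

The first two factors are $\exp O(N\log L/\sqrt L)$, while $N\eta^2=N/L^{1/4}$. This probability is therefore $O(1/N)$, and we exclude the event.

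*Step 2: decomposition.* Let $S$ index the $k$ largest entries of $u$, and let $V$ be any subspace containing $\mathbb C^S$. Projecting $\sqrt Bx$ orthogonally onto $\sqrt BV$ gives $x=s+w$, with $s\in V$ and $Bw\perp V$. Then $Bw$ vanishes on $S$, and $x^\dagger Bx=s^\dagger Bs+w^\dagger Bw$. Moreover $\sigma=\|(Bs)_S\|^2\le\|B_{SS}\|\,s^\dagger Bs$. It follows that

$$
0\le w^\dagger Bw\le\Delta.\tag{B2}
$$

Now take $V=\mathbb C^S+\mathcal H$. Then $w\perp\mathcal H$, so $\|Bw\|^2\le\sqrt L\,\Delta$.

*Step 3: the entropy.* By homogeneity assume $\nu=1$. Let $u'$ be the part of $u$ outside $S$. It has norm $\sqrt{1-\sigma}$ and differs by $Bw$ from a vector of $\mathcal W_S$. By Step 1, some $\zeta\in\Gamma$ satisfies

$$
\|u'-\sqrt{1-\sigma}\,\zeta\|\le\eta+3\|Bw\|.
$$

Since $|u'(j)|^2\le1/k$, both vectors lie in the convex set $\{\|z\|\le1,\ \max_jN|z(j)|^2\le L^{10}\}$. On this set

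$$
\|\nabla\Psi\|^2=4\sum_j|z(j)|^2\big[1+\log(N|z(j)|^2)\big]^2=O(\log^2L),
$$

where small entries are handled by $a(1+\log a)^2\le1$ for $0\le a\le1$. Therefore

$$
\Psi(u')\le(1-\sigma)[\alpha+\log(1-\sigma)]+O(\log L)\big(\eta+L^{1/4}\sqrt\Delta\big).
$$

The term containing $\sqrt\Delta$ is at most $\tfrac12L\Delta+O(L^{-1/2}\log^2L)$. The entries in $S$ contribute at most $\sigma L+\sigma\log\sigma$ to $\mathcal E(u)$. Adding the two contributions proves Eq. (B1). ∎

## Appendix C: Mutual information of a uniform image

We prove Theorem 1. If $\bar\tau=1$ then $I_0=0$. Otherwise, $\log a\le a-1$ and Eq. (A2) give

$$
\mathbb EI_0\le\frac{v}{(N+1)(1-\bar\tau)}\le\frac{\bar\tau}{N}.
$$

Thus $I_0$ is negligible. Since $\sum_y\mathcal E(u_y)\le N\bar\tau L$ always, events of probability $O(1/N)$ are negligible too.

**Lower bound.** A uniform unit vector $\zeta\in\mathbb C^n$ satisfies $\mathbb E\sum_j|\zeta(j)|^2\log|\zeta(j)|^2=1-H_n$, where $H_n$ is the $n$th harmonic number. Each vector $u_y$ of a camera has fixed length and uniform direction. A camera therefore obtains $L+1-H_N+o(1)=\alpha+o(1)$ per transmitted photon.

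For the square-root receiver, symmetry reduces the problem to $u=\sqrt T\,\mathbf e_1$. Given $\sigma=|u(1)|^2$ and $\nu=\|u\|^2$, the direction of the other $N-1$ coordinates is uniform. Since $L+1-H_{N-1}\ge\alpha$, Jensen's inequality gives

$$
\mathbb E\,\mathcal E(u)\ge\mathbb E\,\Phi(\sigma,\nu)\ge\Phi(\mathbb E\sigma,\bar\tau).
$$

By Eq. (A2), $\mathbb E\sigma/\bar\tau=\kappa+(1-\kappa)/(N+1)$. This proves the lower bound in Eq. (3).

**Upper bound.** Let $A=\sqrt T/m$, so that $\operatorname{tr}A=N$ and $\operatorname{tr}A^2=N/\kappa$. Obtain $B$ from $A$ by replacing each eigenvalue $a$ with $\min(a,L^2)$.

For any receiver, the vectors $z_y=u_y/m$ satisfy $\sum_yz_yz_y^\dagger=A^2$, so they lie in the range of $B$. Apply Lemma 2 with $x=B^+z_y$. Substituting $\sigma_y=Q_y-\Delta_y$ gives

$$
\mathcal E(z_y)\le(L-\alpha)Q_y+(\alpha+o(1))\nu_y-\Big[\nu_yh(\sigma_y/\nu_y)+\tfrac13L\Delta_y\Big].\tag{C1}
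$$

The sums of $\nu_y$ and $Q_y$ do not depend on the receiver:

$$
\sum_y\nu_y=\frac N\kappa,\qquad \sum_yQ_y=(1+L^{-2})\operatorname{tr}(B^+A^2)\le N+\frac{3N}{\kappa L^2}.\tag{C2}
$$

The information per transmitted photon is $(\kappa/N)\sum_y\mathcal E(z_y)$. Dropping the non-negative bracket in Eq. (C1) and summing proves the upper bound in Eq. (3).

**The constant term.** The additional hypothesis says that $\kappa\|A\|=o(L)$. If $\|A\|>L^2$, then $h(\kappa)=o(1)$ and Eq. (4) follows from Eq. (3).

Otherwise $B=A$. Lemma 1, applied to $A$ and $A^2$, allows us to assume that

$$
\|A_{SS}-1\|\le L^{-2},\qquad\|\kappa(A^2)_{SS}-1\|\le L^{-2}\qquad\text{whenever }|S|=k.
$$

Write a nonzero $z_y$ as $Ax$, and use Step 2 of Appendix B with $V=\mathbb C^S$. Then $\sigma=\|A_{SS}s\|^2$, so $\sqrt\kappa\,\|As\|=(1+O(L^{-2}))\sqrt\sigma$. Equation (B2) gives $\|Aw\|^2\le\|A\|\Delta$. By the triangle inequality,

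$$
\big|\sqrt{\sigma/\nu}-\sqrt\kappa\big|\le O(L^{-2})+\sqrt{\kappa\|A\|\Delta/\nu}.
$$

Fix $\varepsilon>0$. By uniform continuity there is a constant $c_\varepsilon$ such that $h(a^2)\ge h(a'^2)-\varepsilon-c_\varepsilon(a-a')^2$ for all $a,a'\in[0,1]$. For large $N$ it follows that

$$
\nu h(\sigma/\nu)\ge\nu[h(\kappa)-2\varepsilon]-2c_\varepsilon\kappa\|A\|\Delta\ge\nu[h(\kappa)-2\varepsilon]-\tfrac13L\Delta .
$$

The bracket in Eq. (C1) is thus at least $\nu_y[h(\kappa)-2\varepsilon]$. Summing with Eq. (C2) and letting $\varepsilon\to0$ proves Eq. (4). ∎

## Appendix D: Errors of list detection

The next bound is deterministic. It limits a receiver that may name a whole list of candidate pixels for each outcome. Write $\phi(a,a')=aa'/(a+a')$.

**Lemma 3.** *Let $\sum_yz_yz_y^\dagger=1+X$. Assign to each $y$ a list $S_y$ of at most $k$ pixels, and put*

$$
\epsilon_j=\sum_{y:\,j\notin S_y}|z_y(j)|^2 .
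$$

*Suppose that $\|X_{SS}\|\le\delta\le1$ whenever $|S|\le k$, and that $\|X_{\Omega\Omega}\|\le\rho\le1/2$. Then all positive weights $w_j$ satisfy*

$$
\sum_{j\in\Omega}w_j\epsilon_j\ge\Big(\frac12-\rho\Big)\sum_{i,j\in\Omega}\phi(w_i,w_j)|X_{ij}|^2-2\delta\sum_{j\in\Omega}w_j .\tag{D1}
$$

*Proof.* Restrict all vectors, matrices and lists to $\Omega$. Let $D=\operatorname{diag}(w_j)$ and $K_{ij}=\phi(w_i,w_j)X_{ij}$, and denote the double sum in Eq. (D1) by $\Sigma$. We have

$$
K=\int_0^\infty De^{-sD}Xe^{-sD}D\,ds,\qquad\int_0^\infty D^2e^{-2sD}ds=\frac D2 .
$$

Hence $D+K\ge(1-\rho/2)D$, and $K_{SS}\le(\delta/2)D_{SS}$ whenever $|S|\le k$.

Split $z=z_y$ into its part $z'$ on the list and its part $z''$ off the list. Completing the square gives

$$
\begin{aligned}
z''^\dagger Dz''+z'^\dagger Kz'&=z^\dagger Kz-2\operatorname{Re}(z^\dagger Kz'')+z''^\dagger(D+K)z''\\
&\ge z^\dagger\big[K-K(D+K)^{-1}K\big]z .
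\end{aligned}
$$

Use $z'^\dagger Kz'\le(\delta/2)z^\dagger Dz$ and sum over $y$:

$$
\sum_jw_j\epsilon_j+\frac\delta2\operatorname{tr}[D(1+X)]\ge\operatorname{tr}K+\operatorname{tr}(KX)-\frac{1+\rho}{1-\rho/2}\operatorname{tr}(KD^{-1}K).
$$

Here $\operatorname{tr}(KX)=\Sigma$. Symmetrising in $i$ and $j$ gives $\operatorname{tr}(KD^{-1}K)=\Sigma/2$. Since $|X_{jj}|\le\delta$, we also have $\operatorname{tr}K\ge-(\delta/2)\operatorname{tr}D$ and $\operatorname{tr}[D(1+X)]\le2\operatorname{tr}D$. The coefficient of $\Sigma$ is $(1-2\rho)/(2-\rho)\ge\frac12-\rho$, which proves Eq. (D1). ∎

## Appendix E: Capacity of an isotropic medium

We prove Theorem 2. Implied constants may depend on $b$.

**The constant $\omega$.** Let $F$ be the quantile function of $\xi$. By Jensen's inequality,

$$
\Big\langle\frac2{\xi+\xi'}\Big\rangle\ge\Big\langle\frac1{\max(\xi,\xi')}\Big\rangle=\int_0^1\frac{2s\,ds}{F(s)}\ge\frac2e\,e^{-\langle\log\xi\rangle}.
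$$

Thus $\omega\ge2/e$. Taking $\xi=1$ with probability $0.97$ and $\xi=0.05$ otherwise gives the value $0.9778\ldots$ in Eq. (5), so $\omega<0.98$.

**The good event.** Let $X=T/\bar\tau-1$. The hypotheses give $N/L^b\le g\le G\le bg$ and $1-\bar\tau\ge1/b$. In this appendix put $k=\lceil G/L^4\rceil$ and $n_0=\lceil G/\sqrt L\rceil$. By Lemma 1, with probability $1-O(1/N)$,

$$
\max_j|X_{jj}|\le N^{-1/3},\qquad\max_{|S|\le k}\|X_{SS}\|\le\delta=o(1/L),\qquad\max_{|S|\le n_0}\|X_{SS}\|\le\rho=o(1).\tag{E1}
$$

For any sets $E$ and $F$, the function $\|X_{EF}\|_2$ is $2/\bar\tau$-Lipschitz in $U$ and is at most $N/\sqrt G$. By Eq. (A2), its mean square is $|E||F|/G+O(N/G)$. Apply Eq. (A1) with $s=12/\bar\tau$ to all $4^N$ pairs of sets. Except with exponentially small probability,

$$
\|X_{EF}\|_2^2=|E||F|/G+O(N^{2/3})\qquad\text{for all }E,F.\tag{E2}
$$

We have $\phi(a,a')=\int_0^a\int_0^{a'}2ss'(s+s')^{-3}\,ds'\,ds$, and this density has mass $1/2$ on the unit square. Integrating Eq. (E2) over the level sets of the weights therefore gives

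$$
\sum_{i,j\in\Omega}\phi(w_i,w_j)|X_{ij}|^2=\frac1G\sum_{i,j\in\Omega}\phi(w_i,w_j)+O(N^{2/3}).\tag{E3}
$$

This holds simultaneously for all $\Omega$ and all weights in $(0,1]$. The rest of the proof is deterministic on this event. Since $0\le C_{\mathcal T}\le L$, the complement does not affect the mean.

**Conditioning on detection.** Let $\mathcal D$ indicate whether the photon is detected. For every image, Eq. (E1) gives $\mathbb P(\mathcal D=1)=\bar\tau(1+O(N^{-1/3}))$ and

$$
I(\mathcal S;\mathcal D)\le\max_j\frac{(T_{jj}-\bar\tau)^2}{\bar\tau(1-\bar\tau)}=o(\bar\tau).
$$

By the chain rule, $C_{\mathcal T}/\bar\tau$ is within $o(1)$ of the supremum of $J=I(\mathcal S;\mathcal Y\mid\mathcal D=1)$. The conditional prior $q_j\propto p_jT_{jj}$ is an arbitrary distribution. The conditional transition probabilities are $|z_y(j)|^2/(1+X_{jj})$, where $z_y=u_y/\sqrt{\bar\tau}$ and $\sum_yz_yz_y^\dagger=1+X$.

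**Upper bound.** Fix any prior and receiver. Let $S_y$ consist of the $k$ pixels of largest posterior probability, chosen arbitrarily if $y$ has probability zero. Every pixel off the list has posterior probability at most $1/k$. Put $\ell=\log k/(1+N^{-1/3})$, so that $\ell\sim L$. With $\epsilon_j$ as in Lemma 3, Gibbs' inequality gives

$$
J\le H(q)-\ell\sum_jq_j\epsilon_j\le\log\sum_jw_j,\qquad w_j=e^{-\ell\epsilon_j}.\tag{E4}
$$

Relabel the pixels so that $\epsilon_1\le\epsilon_2\le\cdots$. For $G/L\le n\le n_0$, apply Lemma 3 to the first $n$ pixels with unit weights. Equations (E1) and (E2) give $\epsilon_n\ge(1-o(1))n/4G$, and hence $\ell\epsilon_n\ge Ln/5G$. For $n>n_0$, monotonicity gives $\ell\epsilon_n\ge\sqrt L/5$.

Fix $M\ge1$ and let $\Omega$ consist of the first $\lceil MG/L\rceil$ pixels. Then

$$
\sum_{j\notin\Omega}w_j\le5e^{-M/5}\frac GL+Ne^{-\sqrt L/5}=\big(5e^{-M/5}+o(1)\big)\frac GL .\tag{E5}
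$$

We claim that $W=\sum_{j\in\Omega}w_j$ satisfies

$$
W\le\Big(\frac4{e\omega}+o(1)\Big)\frac GL.\tag{E6}
$$

Since $4/(e\omega)>1$, we may assume $W\ge G/L$. Let $\xi$ equal $w_j$ with probability $w_j/W$ for $j\in\Omega$, and put $a=-\langle\log\xi\rangle\ge0$. Then

$$
\ell\sum_{j\in\Omega}w_j\epsilon_j=Wa,\qquad\sum_{i,j\in\Omega}\phi(w_i,w_j)=W^2\Big\langle\frac1{\xi+\xi'}\Big\rangle\ge\frac\omega2W^2e^{a}.
$$

Multiply Eq. (D1) by $\ell/W$ and use Eqs. (E1) and (E3). This gives

$$
a+o(1)\ge(1-o(1))\frac{\omega LW}{4G}e^a .
$$

The claim follows from $ae^{-a}\le1/e$. Combining Eqs. (E4)–(E6), and letting first $N$ and then $M$ tend to infinity, proves the upper bound in Eq. (6).

**Lower bound.** Fix $\xi$ with values $x_1,\dots,x_r$ and positive probabilities $\mu_1,\dots,\mu_r$. The expression in Eq. (5), which we denote by $\omega(\xi)$, is invariant under rescaling of $\xi$. We may therefore assume $\langle1/(\xi+\xi')\rangle=2$, so that $\omega(\xi)=4e^{\langle\log\xi\rangle}$.

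Choose disjoint sets of $n_a=\lceil\mu_aG/(Lx_a)\rceil$ pixels, with union $\Omega$. Give each pixel in the $a$th set the probability $q_j=\mu_a/n_a\sim x_aL/G$. Then

$$
H(q)=\log\frac{4G}{\omega(\xi)L}+o(1),\qquad\sum_{i,j\in\Omega}\phi(q_i,q_j)=(2+o(1))\frac GL.\tag{E7}
$$

Restrict $X$ to $\Omega$. Equations (E1) and (E2) give $\|X\|=o(1)$ and $\|X\|_2^2=O(G/L^2)$. Define

$$
\Theta_{ij}=\frac{q_i-q_j}{2(q_i+q_j)}X_{ij},\qquad Y=e^{\Theta}(1+X)^{1/2}.
$$

The matrix $\Theta$ is anti-Hermitian, so $Y^\dagger Y=1+X$. The vectors $z_i=Y^\dagger\mathbf e_i$ therefore define a receiver.

Each of the $r^2$ blocks of $\Theta$ is a multiple, of modulus at most $1/2$, of the corresponding block of $X$. Thus $\|\Theta\|=o(1)$ and $\|\Theta\|_2\le\|X\|_2$. Expanding both factors of $Y$ gives

$$
Y_{ij}=\delta_{ij}+\frac{q_i}{q_i+q_j}X_{ij}+R_{ij},\qquad\|R\|_2=o(\|X\|_2).
$$

Decode outcome $i$ as pixel $i$. The error probability is $P_e=(1+o(1))\sum_{i\ne j}q_j|Y_{ij}|^2$. By symmetrisation and Eqs. (E3) and (E7),

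$$
\sum_{i,j}\frac{q_jq_i^2}{(q_i+q_j)^2}|X_{ij}|^2=\frac12\sum_{i,j}\phi(q_i,q_j)|X_{ij}|^2=\frac{1+o(1)}L .
$$

Also $\sum_{i,j}q_j|R_{ij}|^2=o(1/L)$, because $\max_jq_j=O(L/G)$. The triangle inequality now gives $P_e\le(1+o(1))/L$. By Fano's inequality,

$$
J\ge H(q)-h(P_e)-P_eL\ge\log\frac{4G}{e\,\omega(\xi)L}-o(1).
$$

Taking $\omega(\xi)$ arbitrarily close to $\omega$ completes the proof. ∎
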